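\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\fb}{\bar f}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\pr}[1]{\left( #1 \right)}
\newcommand{\Lp}[1]{\| #1 \|_{L_p}}

\title{Stability of Gradient Descent from the Curvature of the Population Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well gradient descent on $m$ examples in dimension $d$ generalizes when the risk is convex but the individual losses are not.
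For smooth losses with Lipschitz Hessians, the worst-case excess risk under the best early stopping is $\sqrt{\ln(d)/m}$, up to factors polylogarithmic in $m$.
The upper bound also holds for multi-pass stochastic gradient descent.
It improves exponentially on the dimension dependence given by uniform convergence.
Without the condition on the Hessians no such improvement is possible, since we prove a lower bound of order $\sqrt{d/m}/\ln m$.
The upper bound comes from a data-dependent stability theorem that also covers non-convex risks.
In this theorem the expansion of the updates is governed by the smallest eigenvalue of the expected Hessian near the population trajectory.
\end{abstract}

\section{Introduction}
A single pass of \emph{stochastic gradient descent} (SGD) over $m$ examples attains excess risk $O(1/\sqrt m)$ whenever the risk is convex.
The dimension plays no role, and the individual losses need not be convex.
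This matters, for instance, when a convex loss has been corrected for noisy labels or missing features.
In practice, however, examples are reused, either by multi-pass SGD or by full-batch \emph{gradient descent} (GD).
These methods follow the empirical risk, which in high dimension can be far from convex.
Is a well-behaved risk still enough?

Existing tools leave a wide gap.
Uniform convergence transfers the landscape of the risk to the empirical risk, but for general losses it requires $m\gtrsim d$~\cite{mei,zyj,xu}.
Removing the dimension from such bounds is a question that \cite{zhu} attribute to~\cite{xu}.
\emph{Algorithmic stability}~\cite{be,hrs} is dimension-free, but it needs the losses, or at least the empirical risk, to be nearly convex.
Otherwise its bounds grow exponentially in the sum of the step sizes, and the excess risk they guarantee decays only as $1/\ln m$.

We start from an idea of Kuzborskij and Lampert~\cite{kl}.
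They analyze one pass of SGD by measuring stability on average.
Using Lipschitz continuity of the Hessian, they replace the worst-case expansion of an update by a curvature that depends on the distribution and on the initialization.
Their curvature is the expected norm of the Hessian, so positive and negative curvature of different examples cannot cancel.
We show that the smallest eigenvalue of the expected Hessian can take its place, even when examples are reused.

\textbf{Our main contribution} is to settle the question above for GD, up to factors polylogarithmic in $m$.
If the risk is convex and the losses are smooth with Lipschitz Hessians, then GD and multi-pass SGD attain excess risk $\tilde O(\sqrt{\ln(d)/m})$.
In polynomial dimension this is the single-pass rate up to logarithms.
We also prove that for GD the factor $\ln d$ cannot be removed, and that it becomes $d$ if the Hessians are not assumed Lipschitz.

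The proof rests on two implications.
If an algorithm is stable, then the empirical Hessian at its output is close to the Hessian of the risk.
If these Hessians are close, then the next update hardly expands distances, so the algorithm stays stable.
Alternating the two naively multiplies the failure probability at every step.
We avoid this with a surrogate process whose query points are stable on \emph{every} training set, and we show that SGD follows the surrogate.
The construction relies on averaging stability over the replaced example.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:stab} recalls the worst-case analysis.
Section~\ref{sec:data} shows that on-average stability makes gradients and Hessians generalize.
Section~\ref{sec:main} contains the bounds for convex risks (Theorem~\ref{thm:convex}), the general stability result (Theorem~\ref{thm:main}), the lower bounds (Theorem~\ref{thm:lower}), and an application to warm starts.
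Section~\ref{sec:concl} concludes, and the proofs are in the appendix.

\section{Related Work}
\label{sec:related}
Uniform stability was introduced in~\cite{be} and established for SGD in~\cite{hrs}.
On-average notions were studied in~\cite{ssss} and applied to SGD in~\cite{kl,ly}.
Several works relax convexity of the individual losses.
The objective that SGD samples from is assumed convex in~\cite{ly,skm}, while \cite{rr,rk} rely on a lower bound on the empirical Hessian.
In our setting such a bound has to be proved, and it can fail away from the trajectory.
With a convex risk and non-convex losses, regularized empirical risk minimization can fail altogether~\cite{ssk}.

Assumptions on the risk alone are usually handled by uniform convergence of gradients~\cite{mei,zyj,xu}, which is dimension-free for structured classes such as generalized linear models~\cite{fss}.
The dimension-free bounds of~\cite{zhu} apply to algorithms with uniformly stable gradients, a property verified there when each loss is strongly convex.
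Another option is to apply matrix concentration at a deterministic point and extend it to a small ball by the Lipschitz Hessian, as in~\cite{zdw,ywm}.
For convex risks this localization argument stops at the rate $m^{-1/4}$, as we explain in Section~\ref{sec:convex}.
Leave-one-out analyses of phase retrieval and matrix completion~\cite{mwcc} also alternate between stability and curvature, but they use the structure of those models.

Theorem~\ref{thm:gen} is related to the moment bounds for uniformly stable algorithms in~\cite{fv,bkz}, which were recently sharpened and studied in Hilbert spaces~\cite{nn1,nn2}.
We need a version for the spectral norm under an averaged stability condition.
Our proof combines a dyadic decomposition, in the spirit of~\cite{bkz}, with exchangeable pairs, as used for matrices in~\cite{pmt}.
The surrogate is a discrete analogue of the Lipschitz approximation of Sobolev functions by a semigroup~\cite{abt}.

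Finally, GD is known to overfit on non-smooth convex losses~\cite{akl,schl}.
From these works and from~\cite{feldman} we borrow the device of steering the iterate to one of exponentially many directions that encode the sample.

\section{Stability of Gradient Methods}
\label{sec:stab}
\subsection{Definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[m]=\{1,\dots,m\}$.
The training set $S=(z_1,\dots,z_m)$, with $m\ge4$, is drawn i.i.d.\ from a distribution $\sD$ on a standard Borel space $\sZ$.
The set $S^{i,z}$ is $S$ with $z_i$ replaced by $z$, and $\E_z$ denotes expectation over an independent $z\sim\sD$.
For a measurable loss $f:\reals^d\times\sZ\to\reals$, integrable in $z$, let
\[
R(w)=\E_z f(w,z),\qquad \Rh_S(w)=\frac1m\sum_{i=1}^m f(w,z_i),\qquad \Delta_S=\Rh_S-R,\qquad R^\star=\inf_w R(w).
\]
\begin{definition}[Regularity of the loss]
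\label{def:reg}
The loss is $\beta$-smooth if $\nabla f(\cdot,z)$ is $\beta$-Lipschitz for all $z$.
It has a $\rho$-Lipschitz Hessian if $\nabla^2f(\cdot,z)$ is $\rho$-Lipschitz for all $z$.
It has noise level $\sigma$ if $\|\nabla f(w,z)-\nabla R(w)\|\le\sigma$ for all $w$ and $z$.
\end{definition}
All upper bounds assume these three properties, with $\beta,\rho,\sigma>0$.
Given a fixed initialization $w_1$, a step size $0<\alpha\le1/\beta$ and a batch size $b$, SGD performs the updates
\[
w_{t+1}=w_t-\frac{\alpha}{b}\sum_{l=1}^b\nabla f(w_t,z_{j_{t,l}}),\qquad t\in[T].
\]
The indices $j_{t,l}$ are uniform on $[m]$, and independent of each other and of $S$.
We include GD, that is $w_{t+1}=w_t-\alpha\nabla\Rh_S(w_t)$, as the case $b=\infty$.

\subsection{Uniform Stability and Generalization}
A gradient update is $(1+\alpha\beta)$-Lipschitz in general and $1$-Lipschitz for convex losses.
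The argument of~\cite{hrs} therefore gives the following baseline.
\begin{theorem}
\label{thm:uniform}
For all $S,i,z$, GD satisfies
$\|w_{T+1}(S)-w_{T+1}(S^{i,z})\|\le \frac{2\sigma\alpha T}{m}e^{\beta\alpha T}$.
If every $f(\cdot,z)$ is convex, the exponential factor can be dropped.
\end{theorem}
On convex problems the optimization error is of order $1/(\alpha T)$, so the rate $1/\sqrt m$ requires $\alpha T\approx\sqrt m$.
With the exponential factor, the bound is vacuous beyond $\alpha T\approx\ln m$.
Convexity of $R$ cannot help a bound that holds for all $S$, because an atypical sample may consist of concave losses only.

\section{Data-dependent Stability and Generalization of Curvature}
\label{sec:data}
We use the following form of on-average stability.
\begin{definition}[On-average stability]
\label{def:stab}
A measurable map $A:\sZ^m\to\reals^d$ is $\epsilon$-on-average stable if its values lie in a ball of radius $\epsilon\sqrt m$ and, for every $S\in\sZ^m$,
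\[
\frac1m\sum_{i=1}^m\E_z\|A(S)-A(S^{i,z})\|^2\le\epsilon^2 .
\]
\end{definition}
As in~\cite{ly}, we measure the change in the parameters and average over the index and the replacement.
Unlike~\cite{kl,ly}, we do not average over $S$.
A single example may still have influence of order $\epsilon\sqrt m$.
Throughout, $J=\lceil\log_2m\rceil$ and $\Lp{X}=(\E\|X\|^p)^{1/p}$.
\begin{theorem}
\label{thm:gen}
Let $A$ be $\epsilon$-on-average stable. For all even integers $p\ge2$ and $q\ge\max\{2,\ln d\}$,
\begin{align*}
\Lp{\nabla\Delta_S(A(S))}&\le2\sigma\sqrt{p/m}+10\beta pJ\epsilon,\\
\|\nabla^2\Delta_S(A(S))\|_{L_q}&\le11\beta\sqrt{q/m}+28\rho qJ\epsilon .
\end{align*}
\end{theorem}
Lipschitz continuity over the ball containing the output would only give $\rho\epsilon\sqrt m$ as the last term.
Up to logarithms, stability saves a factor of $\sqrt m$.

\section{Main Results}
\label{sec:main}
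In this section $C$ is a sufficiently large absolute constant, and $O(\cdot)$ hides absolute constants.

\subsection{Convex Risks}
\label{sec:convex}
The first result places no convexity assumption on $f$ or on $\Rh_S$.
It holds up to a time horizon $\tau$ that satisfies
\begin{equation}
\label{eq:cond}
m\ge C\tau^2(\beta^2+\rho\sigma)\ln^7(mT)\ln(2d).
\end{equation}
\begin{theorem}
\label{thm:convex}
\begin{enumerate}
\item[1)] Let $R$ be convex with a minimizer $w^\star$, and let $\|w_1-w^\star\|\le D$.
Suppose that $bT\ge m$ and that \eqref{eq:cond} holds with $\tau=\alpha T$.
Then $\bar w=\frac1T\sum_{t=1}^Tw_{t+1}$ satisfies
\[
\E R(\bar w)-R^\star\le\frac{D^2}{\tau}+O\pr{\frac{\sigma^2\tau}{m}}.
\]
For GD the same bound holds for the last iterate $w_{T+1}$.
\item[2)] Let $R$ be $\mu$-strongly convex.
Suppose that $\alpha\le b/(\beta m)$ and that \eqref{eq:cond} holds with $\tau=1/\mu$. Then
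\[
\E R(w_{T+1})-R^\star\le(1-\alpha\mu)^T\pr{R(w_1)-R^\star}+O\pr{\frac{\sigma^2}{\mu m}}.
\]
\end{enumerate}
\end{theorem}
The first bound is the usual trade-off for convex losses.
The number of passes enters only through $\ln T$.
To tune GD, let $\tau$ be the largest value not exceeding $D\sqrt m/\sigma$ that satisfies \eqref{eq:cond} with $m$ in place of $T$.
Take $T=\lceil\beta\tau\rceil\le m$ and $\alpha=\tau/T$. Then
\begin{equation}
\label{eq:rate}
\E R(w_{T+1})-R^\star=O\pr{\frac{\sigma D}{\sqrt m}+D^2(\beta+\sqrt{\rho\sigma})\sqrt{\frac{\ln(2d)\ln^7m}{m}}}.
\end{equation}

Let us compare this with localization, ignoring logarithms.
After time $\tau$ the iterate may be at distance $\sigma\tau/\sqrt m$ from its population counterpart.
Localization then bounds the error in the Hessian by $\rho\sigma\tau/\sqrt m$.
This error must stay below $1/\tau$, which for constant parameters forces $\tau\lesssim m^{1/4}$.
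Theorem~\ref{thm:gen} reduces the error to $\rho\sigma\tau/m$ and allows $\tau\approx\sqrt m$.
In the strongly convex case it likewise lowers the requirement $m\gtrsim\rho^2\sigma^2/\mu^4$ to $m\gtrsim\rho\sigma/\mu^2$.

\subsection{Non-convex Risks}
Theorem~\ref{thm:convex} follows from a result for arbitrary risks.
Define the \emph{population trajectory} by $u_1=w_1$ and $u_{t+1}=u_t-\alpha\nabla R(u_t)$.
Fix a radius $r\in(0,\infty]$ and let
\[
\lambda_t=1-\alpha\inf_{\|w-u_t\|\le r}\lambda_{\min}\pr{\nabla^2R(w)},\qquad
\pi_{s,t}=\prod_{k=s+1}^t\lambda_k .
\]
An \emph{effective horizon} is any number $\tau$ such that
\begin{equation}
\label{eq:tau}
\alpha\sum_{s=1}^t\pi_{s,t}\le\tau\quad\text{and}\quad\frac{\alpha^2}{b}\sum_{s=1}^t\pi_{s,t}^2\le\frac{\tau^2}{m}\qquad\text{for all }t\in[T].
\end{equation}
It depends on the distribution and on the initialization, and not on the sample.
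\begin{theorem}
\label{thm:main}
Let $\tau$ be an effective horizon, let $\ell\ge\ln(mT)$, and assume that
\begin{equation}
\label{eq:condmain}
m\ge C\tau^2\pr{\beta^2+\rho\sigma+\sigma^2/r^2}\ell^7\ln(2d).
\end{equation}
Then, for every $t\in[T]$,
\begin{equation}
\label{eq:grad}
\E\|\nabla\Rh_S(w_t)-\nabla R(w_t)\|^2\le\frac{625\sigma^2}{m}.
\end{equation}
Moreover, with probability at least $1-4Te^{-\ell}$, for all $t\in[T]$,
\begin{equation}
\label{eq:hess}
\|\nabla^2\Rh_S(w_t)-\nabla^2R(w_t)\|\le\frac1{4\tau}\qquad\text{and}\qquad\|w_t-u_t\|\le600\,\sigma\tau\sqrt{\ell/m}.
\end{equation}
For GD, on the same event, $\sup_{i,z}\|w_{T+1}(S)-w_{T+1}(S^{i,z})\|\le4\sigma\tau/m$.
\end{theorem}
Up to a constant, \eqref{eq:grad} is the guarantee one would get from $m$ fresh examples at every step.
For a convex risk, the last claim recovers on typical samples the bound of Theorem~\ref{thm:uniform} for convex losses, within a factor of two.
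If $\nabla^2R\succeq-\gamma I$ within distance $r$ of the trajectory, with $\gamma\ge0$, and $bT\ge m$, then one can take $\tau=\alpha Te^{\gamma\alpha T}$.
So only negative curvature that survives averaging over $\sD$ enters the exponent.

\subsubsection{Tightness of the Bounds}
The next theorem shows that both the factor $\ln d$ and the Lipschitz Hessian are needed.
\begin{theorem}
\label{thm:lower}
There are absolute constants $\beta,\rho,\sigma,m_0$ with the following property.
Let $m\ge m_0$, $k\in[m]$ and $\mu=\sqrt{k/m}/(560\ln m)$.
There is a learning problem with a $\beta$-smooth loss, noise level $\sigma$, a $\mu$-strongly convex risk and $\|w^\star\|\le2$, such that with probability at least $1/16$, GD started at $w_1=0$ satisfies
\[
R(w_{T+1})-R^\star\ge\frac{\mu}{100}\qquad\text{for all }T\ge1\text{ and all }\alpha\in\Big[\frac1{\beta m},\frac1\beta\Big].
\]
The problem can be chosen in either of two ways:
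\begin{enumerate}
\item[1)] in dimension $d=2^k+k+1$, with a $\rho$-Lipschitz Hessian;
\item[2)] in dimension $d=13k+1$, with no condition on the Hessian.
\end{enumerate}
\end{theorem}
The first case matches \eqref{eq:rate} up to factors polylogarithmic in $m$, for all $4\le d\le2^m$.
When $\ln d\gg\ln^2m$, it also shows that part 2) of Theorem~\ref{thm:convex} needs a sample size of order $\ln(d)/\mu^2$, up to such factors.
The second case shows that for merely smooth losses GD cannot beat the uniform convergence rate $\sqrt{d/m}$ by more than a logarithm.
Since the bound holds for all $T$ at once, choosing the stopping time by validation does not help.

\subsection{Application to Warm Starts}
Suppose now that $R$ attains its minimum and satisfies the Polyak--{\L}ojasiewicz condition $\|\nabla R(w)\|^2\ge2\mu(R(w)-R^\star)$, with $0<\mu\le\beta$.
Under this condition the uniform convergence analysis of GD in~\cite{xu} needs a sample size linear in $d$.
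As in~\cite{kl}, we can control the curvature along the trajectory by the risk at the initialization.
\begin{prop}
\label{prop:pl}
Let $\Theta=\rho\sqrt{8(R(w_1)-R^\star)/\mu^3}$, and run GD with $\alpha=1/\beta$ for $T=\lceil(\beta/\mu)\ln m\rceil$ steps.
There is an absolute constant $C'$ such that, if
\[
m\ge C'e^{2\Theta}\pr{\frac{\beta^2}{\mu^2}+\frac{\rho^2\sigma^2}{\mu^4}}\ln^{11}(mT)\ln(2d),
\]
then $\E R(w_{T+1})-R^\star\le(R(w_1)-R^\star)/m+O(\sigma^2/(\mu m))$.
\end{prop}
Thus a pre-trained model with excess risk $O(\mu^3/\rho^2)$ can be fine-tuned by GD on a sample whose size is polynomial in the problem parameters and nearly linear in $\ln d$.

\section{Conclusions and Future Work}
\label{sec:concl}
We have shown that, with Lipschitz Hessians, the curvature of the risk controls the stability of gradient methods up to a horizon of about $\sqrt{m/\ln d}$.
For convex risks this determines how the excess risk of GD depends on $m$ and $d$, up to factors polylogarithmic in $m$.

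Some questions remain.
We have not optimized the power of the logarithm, and we have not shown that the dependence on $\rho$ is sharp.
The lower bounds concern the iterates of full-batch GD, and we do not know whether they persist for small batches.
It would also be useful to replace the uniform noise level by a moment condition.

\appendix
\section{Proofs}
\subsection{Preliminaries}
Let $\fb(w,z)=f(w,z)-R(w)$, so that $\Delta_S=\frac1m\sum_i\fb(\cdot,z_i)$.
The gradient $\nabla\fb$ is bounded by $\sigma$ and is $2\beta$-Lipschitz.
The Hessian $\nabla^2\fb$ is bounded by $2\beta$ and is $2\rho$-Lipschitz.
Both have mean zero over $z$.

Fix an even $p\ge2$.
We consider bounded measurable functions $g$ on $\sZ^m$.
Their values lie either in $\reals^d$ with the Euclidean norm, or in the symmetric matrices with the Schatten norm $(\tr X^p)^{1/p}$ and the trace inner product.
In this subsection $|\cdot|$ denotes either norm, and $\Lp{g}=(\E|g(S)|^p)^{1/p}$.
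In both cases $\Phi(x)=|x|^p/p$ is a convex polynomial with $\ip{x,\nabla\Phi(x)}=|x|^p$ and
\begin{equation}
\label{eq:Phi}
0\le\ip{v,\nabla^2\Phi(x)v}\le(p-1)|x|^{p-2}|v|^2 .
\end{equation}
For matrices, the middle term equals $\sum_{k=0}^{p-2}\tr(vx^kvx^{p-2-k})$, and the upper bound is H\"older's inequality.

Define
\[
E_ig(S)=\E_zg(S^{i,z}),\qquad\partial_{i,z}g(S)=g(S)-g(S^{i,z}),\qquad\Gamma g(S)=\Big(\sum_{i=1}^m\E_z|\partial_{i,z}g(S)|^2\Big)^{1/2}.
\]
For each $S$, the map $g\mapsto\Gamma g(S)$ is a seminorm.
The $E_i$ are commuting projections.
Let $\sL=\sum_i(I-E_i)$ and, for $t,\theta>0$,
\[
P_t=e^{-t\sL}=\prod_{i=1}^m\pr{e^{-t}I+(1-e^{-t})E_i},\qquad K_\theta=(I+\theta\sL)^{-1}=\int_0^\infty e^{-t}P_{\theta t}\,dt .
\]
The operator $P_t$ resamples each example independently with probability $1-e^{-t}$ and takes the expectation.
Hence $K_\theta$ is a contraction in $L_1$, fixes constants, and commutes with every $E_i$.
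Let $\theta_n=2^{-n}$.
Since $K_{\theta/2}-K_\theta=K_\theta(I-K_{\theta/2})$, telescoping gives
\begin{equation}
\label{eq:dyadic}
I=K_1+\sum_{n=1}^JK_{\theta_{n-1}}(I-K_{\theta_n})+(I-K_{\theta_J}),\qquad\text{where }\theta_J\le1/m .
\end{equation}

\begin{lemma}
\label{lem:energy}
For all bounded $g,g_1,\dots,g_m$ and all $\theta>0$,
\begin{align}
\Lp{g-K_\theta g}&\le\tfrac12\sqrt{p\theta}\,\Lp{\Gamma g},\label{eq:A}\\
\Big\|K_\theta\sum_{i}(I-E_i)g_i\Big\|_{L_p}&\le\sqrt{pm/\theta}\,\max_i\Lp{g_i}.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Let $h=K_\theta\sum_i(I-E_i)g_i$, so that $h=\sum_i(I-E_i)(g_i-\theta h)$.
The pair $(S,S^{i,z})$ is exchangeable.
Therefore $\E\ip{(I-E_i)a,a'}=\frac12\E\ip{\partial_{i,z}a,\partial_{i,z}a'}$ for all bounded $a,a'$.
Taking $a'=\nabla\Phi(h)$ gives
\[
\E|h|^p=\frac12\sum_i\E\ip{\partial_{i,z}g_i-\theta\,\partial_{i,z}h,\;M_{i,z}\,\partial_{i,z}h},
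\]
where $M_{i,z}$ is the average of $\nabla^2\Phi$ over the segment between $h(S)$ and $h(S^{i,z})$.
For positive semidefinite $M$ we have $\ip{x-\theta y,My}\le\ip{x,Mx}/(4\theta)$.
By \eqref{eq:Phi} and exchangeability,
\[
\E|h|^p\le\frac{p}{8\theta}\sum_i\E\Big[\pr{|h(S)|^{p-2}+|h(S^{i,z})|^{p-2}}|\partial_{i,z}g_i|^2\Big]=\frac p{4\theta}\E\big[|h|^{p-2}B^2\big],
\]
where $B^2=\sum_i\E_z|\partial_{i,z}g_i|^2$.
H\"older's inequality now yields $\Lp h\le\frac12\sqrt{p/\theta}\,\Lp B$.

For \eqref{eq:A}, take every $g_i=g$ and use $g-K_\theta g=\theta K_\theta\sL g$.
For \eqref{eq:B}, the triangle inequality in $L_{p/2}$ and Jensen's inequality give $\Lp B^2\le\sum_i(2\Lp{g_i})^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $W=\epsilon\sqrt m$, and let $u$ be the center of the ball in Definition~\ref{def:stab}.
Then $\|A-u\|\le W$ and $\Gamma A\le W$ everywhere.
Let $F(w,z)$ have mean zero over $z$, be bounded by $M$, and be $\Lambda$-Lipschitz in $w$, with respect to $|\cdot|$.
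Put $g_i(S)=F(A(S),z_i)-F(u,z_i)$ and decompose
\[
\sum_iF(A(S),z_i)=\sum_iF(u,z_i)+\sum_iE_ig_i+Y,\qquad Y=\sum_i(I-E_i)g_i .
\]
The first sum is fixed by $\sL$, so $K_1$ halves it.
Since $E_iF(u,z_i)=0$, inequality \eqref{eq:B} bounds its $L_p$ norm by $2M\sqrt{pm}$.

For the second sum, the mean-zero property gives $E_ig_i(S)=\E_z[F(A(S^{i,z}),z)-F(A(S),z)]$.
By the Cauchy--Schwarz inequality, $|\sum_iE_ig_i|\le\Lambda W\sqrt m$.

It remains to bound $Y$.
We have $|g_i|\le\Lambda W$, so $|\partial_{i,z}g_i|\le2\Lambda W$.
For $j\ne i$ we have $|\partial_{j,z}g_i|\le\Lambda\|\partial_{j,z}A\|$.
Thus $\Gamma g_i\le3\Lambda W$, and \eqref{eq:A} gives $\Lp{(I-K_\theta)g_i}\le\frac32\sqrt{p\theta}\,\Lambda W$.
Apply \eqref{eq:dyadic} to $Y$ and move each factor $I-K_{\theta_n}$ onto the $g_i$.
We bound the first $J+1$ terms by \eqref{eq:B} and the last term by the triangle inequality:
\[
\Lp Y\le\Lambda W\Big(\sqrt{pm}+\tfrac{3}{2\sqrt2}Jp\sqrt m+3m\sqrt{p\theta_J}\Big).
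\]
Using $\theta_J\le1/m$, adding the three bounds and dividing by $m$, we get
\[
\Big\|\frac1m\sum_iF(A(S),z_i)\Big\|_{L_p}\le2M\sqrt{p/m}+5\Lambda pJ\epsilon .
\]
For $F=\nabla\fb$ take $(M,\Lambda)=(\sigma,2\beta)$.
For $F=\nabla^2\fb$ use the exponent $q$.
The Schatten $q$-norm lies between the spectral norm and $d^{1/q}\le e$ times the spectral norm, so we may take $(M,\Lambda)=(2e\beta,2e\rho)$.
\end{proof}

The next lemma is a discrete form of the reverse Poincar\'e inequality~\cite{bgl}.
It says that resampling makes every bounded function stable on average.
\begin{lemma}
\label{lem:smooth}
If $h:\sZ^m\to\reals^d$ satisfies $\|h\|\le c$ everywhere, then $\Gamma K_\theta h\le c\sqrt{\pi/\theta}$ everywhere.
\end{lemma}
\begin{proof}
Fix $S$ and $t>0$.
Let $X$ have independent coordinates $X_i\sim e^{-t}\delta_{z_i}+(1-e^{-t})\sD$, so that $P_th(S)=\E h(X)$.
With $\phi_i(z)=\E h(X^{i,z})$ we have $\partial_{i,z}P_th(S)=e^{-t}(\phi_i(z_i)-\phi_i(z))$.
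For an independent copy $X_i'$ of $X_i$,
\[
\E\|\phi_i(X_i)-\E h(X)\|^2=\tfrac12\E\|\phi_i(X_i)-\phi_i(X'_i)\|^2\ge e^{-t}(1-e^{-t})\E_z\|\phi_i(z_i)-\phi_i(z)\|^2 .
\]
The variables $\phi_i(X_i)-\E h(X)$ are projections of $h(X)$ onto mutually orthogonal subspaces of $L_2$.
Hence the left-hand sides sum to at most $c^2$, and $(\Gamma P_th(S))^2\le c^2/(e^t-1)\le c^2/t$.
Finally, $\Gamma K_\theta h\le c\int_0^\infty e^{-t}(\theta t)^{-1/2}dt=c\sqrt{\pi/\theta}$.
\end{proof}

We can now turn a map that is stable on typical samples into one that is stable on all samples.
\begin{lemma}[Stabilization]
\label{lem:stabilize}
Fix an even $p\ge2$, a point $u\in\reals^d$, and numbers $V>0$ and $W\ge18J\sqrt p\,V$.
To every bounded $y:\sZ^m\to\reals^d$ one can assign $\sS_uy:\sZ^m\to\reals^d$ such that:
\begin{enumerate}
\item[1)] $\sS_uy$ is $(W/\sqrt m)$-on-average stable;
\item[2)] if $\Lp{y-u}\le V$ and $\Lp{\Gamma y}\le V$, then $\E\|\sS_uy-y\|\le We^{-p}$.
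\end{enumerate}
Claim 2) also holds if $y$ depends on further randomness, independent of $S$, that is included in all expectations.
\end{lemma}
\begin{proof}
Let $h_0=y-u$ and $h_n=y-K_{\theta_n}y$ for $n\in[J]$.
Let $\tilde h_n$ be the pointwise projection of $h_n$ onto the centered ball of radius $c_n=e\sqrt{p\theta_n}\,V$. Define
\[
\sS_uy=u+K_1\tilde h_0+\sum_{n=1}^JK_{\theta_{n-1}}\tilde h_n+\tilde h_J .
\]
Then $\|\sS_uy-u\|\le\sum_{n=0}^Jc_n+c_J\le13\sqrt p\,V\le W$.
By Lemma~\ref{lem:smooth} and the trivial bound $\Gamma\tilde h_J\le2c_J\sqrt m$,
\[
\Gamma\sS_uy\le e\sqrt p\,V\big(\sqrt\pi+J\sqrt{2\pi}+2\big)\le W .
\]
This proves 1).

By \eqref{eq:dyadic}, the same formula with $h_n$ in place of $\tilde h_n$ gives $y$.
Under the assumptions of 2), we have $\Lp{h_n}\le c_n/e$ for all $n$.
For $n\ge1$ this is \eqref{eq:A}, applied conditionally on any further randomness.
Therefore $\E\|h_n-\tilde h_n\|\le\E\|h_n\|^p/c_n^{p-1}\le c_ne^{-p}$.
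Each $K_\theta$ is a contraction in $L_1$, so summing these bounds proves 2).
\end{proof}

Let $\sF_t$ be generated by $S$ and the indices drawn before step $t$.
The last lemma handles the randomness of the batches.
\begin{lemma}
\label{lem:rec}
Let $p\ge2$ be even and let $\tau$ satisfy \eqref{eq:tau}.
Let $X_1=0$ and $X_{t+1}=Y_t+\alpha Z_t$ in a Hilbert space.
Assume that $Y_t$ is $\sF_t$-measurable with $\Lp{Y_t}\le\lambda_t\Lp{X_t}+\alpha c_1$.
Assume that, given $\sF_t$, $Z_t$ is the average of $b$ independent centered terms of norm at most $c_2$, with $Z_t=0$ if $b=\infty$.
Then $\Lp{X_t}\le\tau(c_1+c_2\sqrt{p/m})$ for all $t\le T+1$.
\end{lemma}
\begin{proof}
We first recall that $\E[Z\mid Y]=0$ implies $\Lp{Y+Z}^2\le\Lp Y^2+(p-1)\Lp Z^2$; see~\cite{rio} for the real case.
This is trivial if $Y=0$.
Otherwise $\phi(s)=\E\|Y+sZ\|^p$ is convex with $\phi'(0)=0$, hence positive.
By \eqref{eq:Phi}, which holds in any Hilbert space, and H\"older's inequality, $\phi''\le p(p-1)\phi^{1-2/p}\Lp Z^2$.
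So $(\phi^{2/p})''\le2(p-1)\Lp Z^2$, and integrating twice proves the inequality.

Applying it $b$ times gives $\Lp{X_{t+1}}^2\le(\lambda_t\Lp{X_t}+\alpha c_1)^2+p\alpha^2c_2^2/b$.
For nonnegative numbers, $\sqrt{(x+y)^2+v^2}\le x+\sqrt{y^2+v^2}$.
Induction therefore yields
\[
\Lp{X_{t+1}}\le c_1\alpha\sum_{s=1}^t\pi_{s,t}+c_2\Big(\frac{p\alpha^2}{b}\sum_{s=1}^t\pi_{s,t}^2\Big)^{1/2},
\]
and \eqref{eq:tau} gives the claim.
\end{proof}

\subsection{Convex Risks}
Given \eqref{eq:grad}, which is proved in the next subsection, this is a standard analysis of inexact gradients; cf.~\cite{slb}.
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $r=\infty$ and $\ell=\ln(mT)$.
In part 1), $0\le\lambda_t\le1$ and $bT\ge m$, so $\alpha T$ is an effective horizon.
In part 2), $0\le\lambda_t\le1-\alpha\mu$, so the left-hand sides in \eqref{eq:tau} are at most $1/\mu$ and $\alpha/(b\mu)\le1/(\mu^2m)$.
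Thus Theorem~\ref{thm:main} applies in both cases.

Write $w_{t+1}=w_t-\alpha(\nabla R(w_t)+\xi_t+\zeta_t)$ with $\xi_t=\nabla\Delta_S(w_t)$.
Then $\|\xi_t\|_{L_2}\le25\sigma/\sqrt m$, $\E[\zeta_t\mid\sF_t]=0$ and $\E\|\zeta_t\|^2\le\sigma^2/b$.
Smoothness and $\alpha\beta\le1$ give
\begin{equation}
\label{eq:descent}
\E R(w_{t+1})\le\E R(w_t)-\frac\alpha2\E\|\nabla R(w_t)\|^2+\frac\alpha2\E\|\xi_t\|^2+\frac{\beta\alpha^2\sigma^2}{2b}.
\end{equation}
Part 2) follows by inserting $\|\nabla R\|^2\ge2\mu(R-R^\star)$ and unrolling.

For part 1), smoothness and convexity give
\[
R(w_{t+1})-R^\star\le\frac{\|w_t-w^\star\|^2-\|w_{t+1}-w^\star\|^2}{2\alpha}-\ip{\xi_t+\zeta_t,w_{t+1}-w^\star}.
\]
Here $-\E\ip{\zeta_t,w_{t+1}-w^\star}=\alpha\E\|\zeta_t\|^2\le\sigma^2\tau/m$.
Apply Lemma~\ref{lem:rec} to $X_t=w_t-u_t$ with $p=2$, $c_1=25\sigma/\sqrt m$ and $c_2=2\sigma$.
Since $\|u_t-w^\star\|\le D$, we get $\|w_{t+1}-w^\star\|_{L_2}\le D+28\sigma\tau/\sqrt m$. Averaging over $t$,
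\[
\frac1T\sum_{t=1}^T\E R(w_{t+1})-R^\star\le\frac{D^2}{2\tau}+\frac{25\sigma}{\sqrt m}\Big(D+\frac{28\sigma\tau}{\sqrt m}\Big)+\frac{\sigma^2\tau}m\le\frac{D^2}\tau+O\pr{\frac{\sigma^2\tau}m}.
\]
Jensen's inequality gives the bound for $\bar w$.
For GD, \eqref{eq:descent} shows that $\E R(w_{T+1})\le\E R(w_{t+1})+O(\sigma^2\tau/m)$ for every $t\in[T]$, which gives the bound for the last iterate.
\end{proof}

\subsection{Non-convex Risks}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=2\lceil\ell\rceil$ and $q=p+2\lceil\ln d\rceil$.
Then $4\le p\le4\ell$, $J\le p$, $(4m)^{1/p}\le e$ and $q=O(p\ln(2d))$. Set
\[
V=12\sigma\tau\sqrt{\frac pm},\qquad W=18p^{3/2}V=\frac{216p^2\sigma\tau}{\sqrt m},\qquad\kappa=11\beta\sqrt{\frac qm}+\frac{28\rho qpW}{\sqrt m}.
\]
For $C$ large enough, \eqref{eq:condmain} implies
\begin{equation}
\label{eq:small}
\tau\max\Big\{4\kappa,\frac{10\beta p^2}{\sqrt m}\Big\}\le\frac1{36p^{3/2}}=\frac V{2W},\qquad24V\le\frac r2,\qquad16\rho\sigma\tau^2\le m .
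\end{equation}
The first of these gives $\beta pW\le\sigma$.
The proof has four steps: 1) constructing the surrogate, 2) showing that stabilization barely changes it, 3) coupling it with SGD, and 4) collecting the bounds.

\paragraph{1) The surrogate.}
Let $\Pi_t$ be the projection onto the ball of radius $r$ around $u_t$, and let $G_t(w)=\Pi_tw-\alpha\nabla R(\Pi_tw)$.
On this ball $0\preceq I-\alpha\nabla^2R\preceq\lambda_tI$.
So $G_t$ is $\lambda_t$-Lipschitz on $\reals^d$, and $G_t(u_t)=u_{t+1}$.
For every realization of the indices, define functions of $S$ by $y_1=w_1$ and
\[
a_t=\sS_{u_t}y_t,\qquad y_{t+1}=G_t(y_t)-\frac\alpha b\sum_{l=1}^b\nabla\fb(a_t,z_{j_{t,l}}),
\]
where $\sS$ is the map of Lemma~\ref{lem:stabilize} with parameters $p,V,W$.
For $b=\infty$ the average is taken over all of $S$.
These functions are bounded, and $y_t,a_t$ depend only on the indices drawn before step $t$.

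By part 1) of Lemma~\ref{lem:stabilize}, every $a_t$ is $(W/\sqrt m)$-on-average stable, whatever happened at earlier steps.
We may therefore apply Theorem~\ref{thm:gen} conditionally on the indices. With $g_t(S)=\nabla\Delta_S(a_t(S))$, it gives
\begin{equation}
\label{eq:at}
\Lp{g_t}\le2\sigma\sqrt{\frac pm}+\frac{10\beta p^2W}{\sqrt m},\qquad\|g_t\|_{L_2}\le\frac{23\sigma}{\sqrt m},\qquad\|\nabla^2\Delta_S(a_t)\|_{L_q}\le\kappa .
\end{equation}

\paragraph{2) Stabilization barely changes the surrogate.}
Let $v_j(S)=\nabla\fb(a_t(S),z_j)$, so that $g_t=\frac1m\sum_jv_j$ and
\begin{equation}
\label{eq:yrec}
y_{t+1}=G_t(y_t)-\alpha g_t-\frac\alpha b\sum_{l=1}^b(v_{j_{t,l}}-g_t).
\end{equation}
Apply Lemma~\ref{lem:rec} to $X_t=y_t-u_t$, with $c_1$ from \eqref{eq:at} and $c_2=2\sigma$.
By \eqref{eq:small},
\[
\Lp{y_t-u_t}\le\tau\Big(4\sigma\sqrt{p/m}+10\beta p^2W/\sqrt m\Big)\le V .
\]

Next we bound $\Gamma y_t$.
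For fixed $i$, $z$ and $s\in[0,1]$, consider $A_s(S)=(1-s)a_t(S)+s\,a_t(S^{i,z})$.
The map $S\mapsto a_t(S^{i,z})$ does not depend on $z_i$, and its $\Gamma$ at $S$ is at most $\Gamma a_t(S^{i,z})\le W$.
Hence $A_s$ is also $(W/\sqrt m)$-on-average stable.
By Theorem~\ref{thm:gen} and $p\le q$, the variable
\[
\kappa_{i,z}(S)=\int_0^1\|\nabla^2\Delta_S(A_s(S))\|\,ds
\]
satisfies $\Lp{\kappa_{i,z}}\le\kappa$.
Since $\|\nabla\Delta_S-\nabla\Delta_{S^{i,z}}\|\le2\sigma/m$ everywhere,
\[
\|\partial_{i,z}g_t\|\le\kappa_{i,z}\|\partial_{i,z}a_t\|+2\sigma/m .
\]
By H\"older's inequality, together with $\Gamma a_t\le W$ and $\|\partial_{i,z}a_t\|\le2W$,
\[
\Big(\sum_i\E_z\kappa_{i,z}^2\|\partial_{i,z}a_t\|^2\Big)^{p/2}\le W^{p-2}\sum_i\E_z\kappa_{i,z}^p\|\partial_{i,z}a_t\|^2\le4W^p\sum_i\E_z\kappa_{i,z}^p .
\]
The right-hand side has expectation at most $4m(\kappa W)^p$.
Thus $\Lp{\Gamma g_t}\le e\kappa W+2\sigma/\sqrt m$.
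Treating $i=j$ and $i\neq j$ separately also gives $\Gamma v_j\le2\sigma+2\beta W$, and so $\Gamma(v_j-g_t)\le4\sigma+4\beta W$.

Now regard $X_t=(\partial_{i,z}y_t(S))_{i,z}$ as an element of the Hilbert space $L_2(\sD;\reals^d)^m$, in which its norm is $\Gamma y_t(S)$.
Apply the linear maps $\partial_{i,z}$ to \eqref{eq:yrec}.
The last term remains an average of independent centered terms given $\sF_t$, and $\Gamma(G_t(y_t))\le\lambda_t\Gamma y_t$.
Lemma~\ref{lem:rec} and \eqref{eq:small} give
\[
\Lp{\Gamma y_t}\le\tau\Big(e\kappa W+\frac{2\sigma}{\sqrt m}+4(\sigma+\beta W)\sqrt{\frac pm}\Big)\le\tau\Big(6\sigma\sqrt{\frac pm}+4\kappa W\Big)\le V .
\]
Part 2) of Lemma~\ref{lem:stabilize} now yields $\E\|a_t-y_t\|\le We^{-p}$.

\paragraph{3) Coupling with SGD.}
Let $\eta=We^{-p/2}$.
Then $\eta\le W/m$, $\eta\le20V$ and $\rho\eta\le\kappa/28$.
Let $\Omega_0$ be the whole space, and let $\Omega_t\in\sF_t$ be the event that for all $s\le t$,
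\[
\|\nabla^2\Delta_S(a_s)\|\le e\kappa,\qquad\|y_s-u_s\|\le eV,\qquad\|a_s-y_s\|\le\eta,\qquad\|w_s-y_s\|\le\eta .
\]
By Markov's inequality, each of the first three conditions fails at a given step with probability at most $e^{-p/2}$.

On $\Omega_t$ we have $\|w_t-a_t\|\le2\eta$ and $\|w_t-u_t\|\le24V\le r/2$.
In particular, $w_t-\alpha\nabla R(w_t)=G_t(w_t)$.
Let $X_t=(w_t-y_t)\mathbb I\{\Omega_{t-1}\}$. Then
\[
X_{t+1}=\mathbb I\{\Omega_t\}\Big(G_t(w_t)-G_t(y_t)-\alpha\big(\nabla\Delta_S(w_t)-\nabla\Delta_S(a_t)\big)\Big)+\alpha Z_t .
\]
Given $\sF_t$, the variable $Z_t$ is the average of $b$ independent terms.
Each is the centered version of $\mathbb I\{\Omega_t\}(\nabla\fb(a_t,z_j)-\nabla\fb(w_t,z_j))$ for a uniform $j$, and so has norm at most $8\beta\eta$.
Taylor's theorem at $a_t$ shows that on $\Omega_t$,
\[
\|\nabla\Delta_S(w_t)-\nabla\Delta_S(a_t)\|\le2e\kappa\eta+4\rho\eta^2\le6\kappa\eta .
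\]
Since $\Omega_t\subseteq\Omega_{t-1}$, Lemma~\ref{lem:rec} applies and gives
\[
\Lp{X_t}\le\tau\big(6\kappa\eta+8\beta\eta\sqrt{p/m}\big)\le7\tau\kappa\eta\le\eta/e .
\]
So the probability that $\Omega_{t-1}$ holds and $\|w_t-y_t\|>\eta$ is at most $e^{-p}$.
Summing over the first step at which a condition fails, $\P(\Omega_T^c)\le4Te^{-p/2}\le4Te^{-\ell}\le4/m$.

\paragraph{4) Collecting the bounds.}
On $\Omega_T$ we have $\|\nabla^2\Delta_S(w_t)\|\le e\kappa+4\rho\eta\le3\kappa\le1/(4\tau)$ and $\|w_t-u_t\|\le24V\le600\sigma\tau\sqrt{\ell/m}$.
This is \eqref{eq:hess}.
On $\Omega_T$ we also have $\|\nabla\Delta_S(w_t)\|\le\|g_t\|+4\beta\eta\le\|g_t\|+\sigma/m$.
Outside $\Omega_T$ this norm is at most $\sigma$.
By \eqref{eq:at}, $\E\|\nabla\Delta_S(w_t)\|^2\le(24^2+4)\sigma^2/m$, which proves \eqref{eq:grad}.

Finally, consider GD with $S\in\Omega_T$.
Fix $i,z$ and let $\delta_t=\|w_t(S)-w_t(S^{i,z})\|$, so that $\delta_1=0$.
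Suppose that $\delta_s\le4\sigma\tau/m$ for all $s\le t$.
Since $4\sigma\tau/m\le V\le r/2$, both iterates at step $s$ lie within distance $r$ of $u_s$.
Expanding $\nabla\Delta_S$ at $w_s(S)$ and using \eqref{eq:small},
\[
\delta_{s+1}\le\lambda_s\delta_s+\alpha\Big(\frac{\delta_s}{4\tau}+\rho\delta_s^2+\frac{2\sigma}m\Big)\le\lambda_s\delta_s+\frac{4\alpha\sigma}m\qquad\text{for all }s\le t .
\]
By \eqref{eq:tau}, $\delta_{t+1}\le4\sigma\tau/m$, and the last claim follows by induction.
\end{proof}

\subsubsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The parameter is $w=(x,y,v)\in\reals^N\times\reals^k\times\reals$.
The block $y$ records the sample mean.
A tiny coupling term then pushes $x$ in a direction of negative empirical curvature.
The slow coordinate $v$ penalizes stopping before $x$ has grown.

\paragraph{1) Construction.}
Let $z$ be uniform on the $2k$ signed standard basis vectors of $\reals^k$.
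Fix a $C^\infty$ function $\varphi:\reals\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.
Let $\omega(x)=1-\varphi(\|x\|^2-1)$.
For each $s\in\{\pm1\}^k$ we choose a unit vector $e_s\in\reals^N$ and a function $Q_s$.

In case 1), take $N=2^k$, orthonormal $e_s$, and $Q_s(x)=\frac12\ip{e_s,x}^2$.

In case 2), take $N=12k$ and vectors with $\ip{e_s,e_{s'}}\le1/2$ for $s\ne s'$.
Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $4^ke^{-N/8}<1$.
Let
\[
Q_s(x)=\tfrac12\|x\|^2\,\varphi\big(10\ip{e_s,x}/\|x\|-9\big),\qquad Q_s(0)=0 .
\]
The support of $Q_s$ lies in a cone around $e_s$ of half-angle less than $30^\circ$, so different supports meet only at $0$.
Each $Q_s$ is continuously differentiable, and away from $0$ its Hessian is bounded by an absolute constant.

Let $\chi_s(y)=\prod_{j:s_j=-1}\varphi(-m^4y_j)\prod_{j:s_j=1}(1-\varphi(-m^4y_j))$, so that $\sum_s\chi_s=1$.
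With $\gamma=\frac18\sqrt{k/m}=70\mu\ln m$, define
\begin{align*}
\psi(w)&=\omega(x)\,\varphi(m^4v)\sum_s\chi_s(y)\ip{e_s,x},\\
R(w)&=\tfrac\gamma2\|x\|^2+\tfrac12\|y\|^2+\mu(v-1)^2-m^{-17}\psi(w),\\
f(w,z)&=R(w)-\ip{z,y}-\omega(x)\sum_s\ip{s,z}Q_s(x).
\end{align*}
Since $\E z=0$, the function $R$ is the risk of $f$.

\paragraph{2) Regularity.}
We have $|\psi|\le2$.
Any partial derivative $\partial$ of order $n\le3$ satisfies $\sum_s|\partial\chi_s|=O(m^{4n})$, and there are at most $k^n\le m^n$ such derivatives.
Hence the first three derivatives of $m^{-17}\psi$ have norm $O(m^{-2})$, which is at most $\mu$ for large $m_0$.
The quadratic part of $R$ is $2\mu$-strongly convex, so $R$ is $\mu$-strongly convex.
Moreover $R^\star\le R(0,0,1)=0$.
This forces $\mu\|w^\star-(0,0,1)\|^2\le2m^{-17}$, and so $\|w^\star\|\le2$.

Note that $\ip{s,z}=\pm1$.
In case 1), $\sum_s\ip{s,z}Q_s$ is a quadratic form whose Hessian has norm $1$.
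In case 2), at most one of its terms is nonzero near any $x\neq0$.
Since $\omega$ vanishes for $\|x\|\ge2$, the loss has noise level $\sigma$ and is $\beta$-smooth for absolute constants $\sigma$ and $\beta\ge1$.
In case 1), its third derivative is also bounded by an absolute constant $\rho$.

\paragraph{3) The sample.}
Let $\bar z=\frac1m\sum_iz_i$ and $h=\|\bar z\|_1$.
Each integer $c_j=m\bar z_j$ has $\E c_j^2=m/k$ and $\E c_j^4\le4(m/k)^2$.
By H\"older's inequality, $\E|c_j|\ge\frac12\sqrt{m/k}$, so $\E h\ge4\gamma$.
Also $\E h^2\le k\E\|\bar z\|^2=64\gamma^2$.
The Paley--Zygmund inequality gives $\P(h\ge2\gamma)\ge1/16$.
Assume from now on that $h\ge2\gamma$.
Let $s^\star_j=-1$ if $\bar z_j<0$ and $s^\star_j=1$ otherwise, so that $\ip{s^\star,\bar z}=h$.

\paragraph{4) The trajectory.}
The function $\psi$ vanishes near $w_1=0$, and $\nabla Q_s(0)=0$, so $x_2=0$.
We claim that for all $t$,
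\[
y_t=\pr{1-(1-\alpha)^{t-1}}\bar z,\qquad v_t=1-(1-2\alpha\mu)^{t-1}.
\]
This holds for $t\le2$.
Suppose it holds for some $t\ge2$.
Then $v_t\ge2\alpha\mu\ge m^{-4}$, and every nonzero coordinate of $y_t$ has magnitude at least $\alpha/m\ge m^{-4}$.
So $\psi(w)=\omega(x)\ip{e_{s^\star},x}$ in a neighborhood of $w_t$.
It does not affect the updates of $y$ and $v$, and the claim follows by induction.

For $t\ge2$ and $x=ae_{s^\star}$ with $a\ge0$, in both cases $\nabla_x\Rh_S(x,y_t,v_t)=F'(a)e_{s^\star}$, where
\[
F(a)=\tfrac\gamma2a^2-\omega(ae_{s^\star})\big(\tfrac h2a^2+m^{-17}a\big).
\]
The map $a\mapsto a-\alpha F'(a)$ is nondecreasing on $[0,\infty)$ because $\alpha\beta\le1$, and it sends $0$ to $\alpha m^{-17}>0$.
Thus $x_t=a_te_{s^\star}$, where $a_2=0$ and $a_t$ is nondecreasing.
While $a_t\le1$ we have $a_{t+1}\ge(1+\alpha\gamma)a_t+\alpha m^{-17}$. Hence
\[
a_{T+1}\ge\min\Big\{1,\;\frac{(1+\alpha\gamma)^{T-1}-1}{\gamma m^{17}}\Big\}.
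\]

Suppose that $\alpha T\ge1/(2\mu)=35\ln(m)/\gamma$.
Then $(1+\alpha\gamma)^{T-1}\ge e^{\alpha\gamma(T-1)/2}\ge m^{17}$.
So $a_{T+1}\ge1$ and $R(w_{T+1})\ge\gamma/2-2m^{-17}$.

Otherwise $(1-v_{T+1})^2=(1-2\alpha\mu)^{2T}\ge e^{-8\alpha\mu T}\ge e^{-4}$, and $R(w_{T+1})\ge\mu e^{-4}-2m^{-17}$.

Since $R^\star\le0$, in both cases the excess risk is at least $\mu/100$ for large $m_0$.
\end{proof}

\subsubsection{Warm Starts}
\begin{proof}[Proof of Proposition~\ref{prop:pl}]
Let $R_1=R(w_1)-R^\star$, $H=\alpha T\le2\ln(m)/\mu$ and $r=1/(\rho H)$.
The Polyak--{\L}ojasiewicz condition has two standard consequences~\cite{kns}.
First, $R(u_t)-R^\star\le(1-\alpha\mu)^{t-1}R_1$.
Second, every $w$ lies within distance $\sqrt{2(R(w)-R^\star)/\mu}$ of a minimizer.
The Hessian of $R$ is $\rho$-Lipschitz, and it is positive semidefinite at a minimizer. Therefore
\[
\lambda_t\le1+\alpha\rho\Big(r+\sqrt{2R_1/\mu}\;e^{-\alpha\mu(t-1)/2}\Big).
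\]
Since $\sum_{t\ge2}\alpha e^{-\alpha\mu(t-1)/2}\le2/\mu$, we get $\pi_{s,t}\le e^{1+\Theta}$.
So $\tau=e^{1+\Theta}H$ is an effective horizon. Using $\beta\ge\mu$,
\[
\tau^2\pr{\beta^2+\rho\sigma+\sigma^2/r^2}=O\Big(e^{2\Theta}\Big(\frac{\beta^2}{\mu^2}+\frac{\rho^2\sigma^2}{\mu^4}\Big)\ln^4m\Big).
\]
Hence \eqref{eq:condmain} holds with $\ell=\ln(mT)$ when $C'$ is large enough.
Inequality \eqref{eq:descent} does not use convexity.
Inserting \eqref{eq:grad} and the Polyak--{\L}ojasiewicz condition into it and unrolling proves the claim, since $(1-\alpha\mu)^T\le1/m$.
\end{proof}

\end{document}
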